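# Learning with contextual information over overlapping windows: a local lemma for regret and its converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated decision making with contextual information, bounded costs, and full feedback. Regret must be small on each of many windows of decisions, and the agent knows in advance which windows may overlap. General-purpose guarantees pay for the logarithm of the number of windows. We determine the exact price.

For windows with 0/1 weights, consider the relative-entropy regret bound of exponential weights with a surcharge $\log(1/p_v)$ on each window $v$. This bound is attainable for all learning rates and action sets if and only if $p$ satisfies Shearer's condition for the Lovász local lemma on the overlap graph. Over graphs of maximum degree $D\ge2$, the best uniform surcharge is $\log\big(D^D/(D-1)^{D-1}\big)$, whatever the horizon or the number of windows.

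With $M$ contexts and $N$ actions, we deduce that every nonnegative summable sliding window of effective size $L$, monotone or not, admits average regret $O\big(\sqrt{(M\log N+\log L)/L}\big)$ at all times. We construct windows for which this rate is optimal whenever it is below one. Our rules are not claimed to be computationally efficient.

**Keywords:** no regret dynamics, non-stationary learning, contextual information, lower bounds, Lovász local lemma

## 1. Introduction

We ask which notions of "the relevant past" permit low regret at all times. Anderson and Hespanha (2025) evaluate an agent on a soft window that gives weight $e^{-\lambda j}$ to a decision of age $j$. They bound the average regret of Boltzmann learning by $O(\sqrt\lambda)$. The bound covers infinitely many positions of the window, yet nothing is paid for their number.

Exponential weights are not always appropriate. Under seasonal trends, the relevant decisions may be those made a day, a week, and a year ago. Such a window obeys no one-step recursion, and it is not a mixture of intervals ending at the present.

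The general remedy is to treat each position of the window as a separate specialist. The specialists' prior weights must sum to at most one, so regret grows with the logarithm of the horizon. Restarts replace the horizon by the largest lag, but this can still be useless. For the $n$ lags $1,2,4,\dots,2^{n-1}$, the resulting bound is of order $n$, which every rule attains.

We show that the requirement that priors sum to one can be replaced by a local condition, and that this condition cannot be weakened. The contributions are as follows.

1.) For windows with a known overlap graph, we construct a mixture of Boltzmann distributions whose priors need only satisfy Shearer's condition. When the graph has bounded degree, infinitely many windows can all receive the same positive prior.

2.) We prove an exact converse for every graph, when the environment may activate any set of mutually overlapping windows. If Shearer's condition fails, no learning rule attains the corresponding bound once there are enough actions and the learning rate is small enough.

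3.) For sliding windows of arbitrary shape, we determine the worst-case minimax regret, up to an absolute constant, in terms of the effective size and the numbers of contexts and actions. The square-root law for exponential windows extends to all summable windows at the cost of a logarithmic term, and explicit windows require that term.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 presents the rule and its converse, Section 5 treats sliding windows, and Section 6 gives examples. The theorems are proved in the appendices.

## 2. Related Work

*Discounted regret* with exponential weights was studied by Freund and Hsu (2008) and Chernov and Zhdanov (2010). Cesa-Bianchi and Lugosi (2006, §2.11) consider nonincreasing weights. Their guarantee, as Chernov and Zhdanov point out, concerns one time chosen in advance. *Strongly adaptive* rules control regret on all intervals (Daniely et al., 2015; Jun et al., 2017), and Yang et al. (2026) deduce bounds for all nonincreasing windows from them. For the mix loss, Adamskiy et al. (2016) establish the optimality of Fixed Share on intervals.

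Closest to our problem are *specialists* (Freund et al., 1997) and *time selection functions* (Lehrer, 2003; Blum and Mansour, 2007; Gaillard et al., 2014). These methods allow arbitrary windows but charge for a prior over the whole family. We use their weight updates and change how the active specialists are mixed.

The *local lemma* is due to Erdős and Lovász (1975), and its optimal form to Shearer (1985). Scott and Sokal (2005) describe Shearer's region as a connected component of the set where the independence polynomial is positive. Our Lemma 1 is a form of that observation. Harvey et al. (2018) use the polynomial to round variables one at a time in an offline problem. We know of no earlier connection between this region and attainable regret. Shearer's condition is not always necessary for events determined by independent variables (Kolipaka and Szegedy, 2011), whereas here it is necessary on every graph.

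Our lower bounds use the classical device of randomizing costs so that the agent's choice has no effect in expectation; see, e.g., Gravin et al. (2016).

## 3. Problem Formulation

An agent has a set $\mathcal A$ of $N\ge2$ actions and a set $\mathcal C$ of $M\ge1$ classes. In round $t$ it observes a measurement $y_t$, which is a probability distribution on $\mathcal C$. It selects a distribution $\pi_t$ on $\mathcal A$ and then observes the costs $J_t\in[0,1]^{\mathcal A}$. Finite measurement sets correspond to point masses $y_t$.

Following Anderson and Hespanha (2025), a *classifier-based policy* $z$ assigns a distribution $z_c$ on $\mathcal A$ to each class. Its cost, and the agent's instantaneous regret against it, are
$$J_t(z)=\sum_c y_t(c)\langle z_c,J_t\rangle,\qquad r_t(z)=\langle\pi_t,J_t\rangle-J_t(z).$$
Deterministic policies are written $\rho:\mathcal C\to\mathcal A$. With natural logarithms throughout, define
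$$\mathrm{KL}(z)=\sum_{c,a}z_c(a)\log\big(Nz_c(a)\big)\ \le\ d:=M\log N .$$

**Definition 1 (Regret over overlapping windows)** Let $G$ be a graph, known to the agent, on a finite or countable set $V$ of *windows*. Together with $y_t$, the environment reveals weights $w_{v,t}\ge0$ whose *active set* $K_t=\{v:w_{v,t}>0\}$ is a clique of $G$. The regret and size of window $v$ at time $k$ are
$$R_v(k,z)=\sum_{t\le k}w_{v,t}\,r_t(z),\qquad n_v(k)=\sum_{t\le k}w_{v,t}^2 .$$
The windows are *hard* if all weights are 0 or 1.

A *rule* maps the available information to $\pi_t$. Our upper bounds hold for every sequence of measurements, weights, and costs. In the terminology of Anderson and Hespanha, they are pathwise bounds with $\alpha_1=1$.

## 4. Boltzmann Learning over Overlapping Windows

For a single hard window, exponential weights with inverse temperature $\beta$ guarantees $R_v(k,z)\le\beta n_v(k)/8+\mathrm{KL}(z)/\beta$. We ask for which positive vectors $p$ one rule can guarantee
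$$R_v(k,z)\le\frac{\beta\,n_v(k)}8+\frac{\mathrm{KL}(z)+\log(1/p_v)}{\beta},\qquad\forall v,k,z. \tag{1}$$
The specialist method achieves this when $\sum_vp_v\le1$.

**Definition 2 (Admissible priors)** For finite $U\subseteq V$, let
$$Z_U(p)=\sum_{I\subseteq U,\ I\text{ independent in }G}(-1)^{|I|}\prod_{v\in I}p_v .$$
A vector $p\ge0$ is *admissible* if $Z_U(p)\ge0$ for every finite $U$. It is *strictly admissible* if all these inequalities are strict.

Admissibility is the closed form of Shearer's condition. On a complete graph it reads $\sum_vp_v\le1$.

We describe the rule for finitely many hard windows and strictly admissible $p$. Let $\Gamma(v)$ consist of $v$ and its neighbors. Define weights
$$P_v(t,\rho)=\frac{p_v}{N^M}\exp\Big(\beta R_v(t,\rho)-\frac{\beta^2n_v(t)}8\Big),\qquad P_v(t)=\sum_\rho P_v(t,\rho), \tag{2}$$
and energies $E_{v,a,c}(t)=\sum_{s<t}w_{v,s}\,y_s(c)J_s(a)$. In round $t$, draw a window $v\in K_t$ with probability proportional to
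$$P_v(t-1)\;Z_{V\setminus\Gamma(v)}\big(P(t-1)\big). \tag{3}$$
Then draw a class $c$ from $y_t$, and an action $a$ with probability proportional to $e^{-\beta E_{v,a,c}(t)}$. If $K_t$ is empty, act arbitrarily.

The new ingredient is the second factor in (3). It favors a window whose neighbors already carry large weights, since that window may later have to compete with them.

### 4.1. Main Result: The Attainable Priors

**Theorem 1 (Local lemma for regret)** *Let $p$ be positive and admissible.*

*(a) For hard windows and every $\beta>0$, some rule guarantees (1).*

*(b) For arbitrary weights and any positive numbers $(\beta_v)_{v\in V}$, some rule guarantees*
$$R_v(k,z)\le\frac{\beta_v\,n_v(k)}2+\frac{\mathrm{KL}(z)+\log(1/p_v)}{\beta_v},\qquad\forall v,k,z. \tag{4}$$
*(Proof in Appendix A.)* □

**Theorem 2 (Converse)** *Let $G$ be any graph and $p$ a positive vector.*

*(a) If $p$ is not admissible, there are $N_0$ and $\beta_0>0$ such that, for all $M\ge1$, $N\ge N_0$, and $0<\beta\le\beta_0$, every rule violates (1) on some finite sequence.*

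*(b) Suppose $p/4$ is not admissible and $M=1$. For all sufficiently large $N$, and all $\beta$ sufficiently small given $N$, every rule violates even the weaker bound in which $\log N$ replaces $\mathrm{KL}(z)$.*

*The sequences use hard windows, costs in $\{0,1\}$, and at most two active windows per round. (Proof in Appendix B.)* □

Thus (1) is attainable for all $N$ and $\beta$ exactly when $p$ is admissible. Part (b) shows that a bound in terms of $\log N$ alone can lower the surcharges by at most $\log4$.

The idea of the converse is to stage a duel between two adjacent windows. Whatever the agent does, the environment can make one window absorb the weight of the other while almost preserving $Z_U$. If $Z_U$ starts negative, repeated duels leave a single window with $1-P_v<0$, which contradicts (1).

### 4.2. Bounded Overlap

Shearer (1985) proved the following for $D\ge2$; see also Scott and Sokal (2005). A constant vector $p$ is admissible on every finite graph of maximum degree at most $D$ if and only if $p\le(D-1)^{D-1}/D^D$. Theorems 1 and 2 therefore give the exact price of bounded overlap.

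**Corollary 1 (Bounded overlap)** *Let $D\ge2$. The smallest constant that can replace $\log(1/p_v)$ in (1), for all graphs of maximum degree at most $D$ and all $N$ and $\beta$, is*
$$\log\frac{D^D}{(D-1)^{D-1}}<\log(eD).$$
*In particular, on such a graph, if each hard window is active at most $n$ times and $n$ is known, some rule has regret at most $\sqrt{n(d+\log(eD))/2}$ on every window at all times.* □

The last statement follows by optimizing $\beta$.

## 5. Sliding Windows of Arbitrary Shape

A *sliding window* is a nonzero summable sequence $w=(w_0,w_1,\dots)$ of nonnegative weights, known to the agent. Its *effective size* and its minimax average regret over all times are
$$L=\frac{\|w\|_1^2}{\|w\|_2^2},\qquad 
\mathcal R(w)=\inf_{\text{rules}}\ \sup_{\text{sequences}}\ \sup_{k,z}\ \frac1{\|w\|_1}\sum_{t=1}^kw_{k-t}\,r_t(z).$$
For $w_j=e^{-\lambda j}$ we have $L\sim2/\lambda$ as $\lambda\to0$, so the rate of Anderson and Hespanha is $L^{-1/2}$.

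A *Sidon set* is a set of integers whose positive pairwise differences are distinct.

**Theorem 3 (Sliding windows)** *(a) Every sliding window satisfies*
$$\frac1{\sqrt{12L}}\ \le\ \mathcal R(w)\ \le\ 6\sqrt{\frac{d+\log(11\lceil L\rceil^2)}{L}} .$$
*(b) If $w$ is the indicator of a Sidon set of $n\ge2$ lags, then $L=n$ and*
$$\mathcal R(w)\ge\frac1{17}\min\Big\{1,\sqrt{\frac{d+\log n}{n}}\Big\}.$$
*(Proof in Appendix C.)* □

For fixed $M$ and $N$, a sequence of windows therefore permits vanishing regret if and only if its effective size tends to infinity. The positions of the lags affect the rate by at most the square root of a logarithm. Part (b) shows that this effect does occur, even with one context and two actions. Unlike Theorem 2, it applies to a schedule of active windows that is fixed in advance.

## 6. Examples

### 6.1. Known Overlaps: A Chain and Dyadic Lags

Suppose the windows form an infinite chain, each overlapping only its predecessor and successor. For constant $p$, the polynomial of a path on $j$ vertices satisfies $Z_j=Z_{j-1}-pZ_{j-2}$. It stays nonnegative exactly when $p\le1/4$. The optimal uniform surcharge is therefore $\log4$, although at most two windows are ever active together.

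Next, take equal weights at the lags $1,2,4,\dots,2^{n-1}$. These form a Sidon set. For fixed $M$ and $N$, Theorem 3 gives $\mathcal R(w)=\Theta(\sqrt{\log n/n})$. A bound in terms of the logarithm of the largest lag gives only $O(1)$.

### 6.2. Unknown Overlaps

Knowing the graph matters, and a promise about its degree is not a substitute.

**Proposition 1** *Let $V$ be infinite and $n\ge1$. For every rule that is not told $G$, there is a sequence with hard windows on which some window has regret at least $n/2$. Each window is active at most $n$ times, and the overlaps form a forest of maximum degree at most $n$.*

*Proof.* We use the familiar recursion for Ramsey numbers. A *run of type $(i,j)$* produces one of two outcomes:

- a window with $i$ rounds and regret at least $i/2$ against action 1;
- a window with $j$ rounds and regret at least $j/2$ against action 2.

If $ij=0$, an unused window suffices. Otherwise, perform runs of types $(i-1,j)$ and $(i,j-1)$ on disjoint sets of unused windows. Unless we are already done, the first yields a window for action 1 and the second a window for action 2.

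Activate these two windows for one round. One of actions 1 and 2 has probability at most $1/2$. Give it cost 0 and give all other actions cost 1. This completes the run.

Every round joins two previously disconnected components, and no window is active more than $\max\{i,j\}$ times. Take $i=j=n$. ∎

Had the same forest been announced, Corollary 1 would give regret $O(\sqrt{n(d+\log n)})$.

## 7. Conclusion

With a known overlap graph, the exponential-weights bound extends to many hard windows precisely for the priors in Shearer's region. As a consequence, low regret at all times is possible for every summable sliding window of large effective size, with a logarithmic penalty that some windows require. The rule evaluates independence polynomials, and we pass to infinite families by compactness. We leave open whether a polynomial-time rule can achieve comparable bounds.

## Appendix A. Proof of Theorem 1

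An independent set contains at most one vertex of a clique. Hence, for every clique $K\subseteq U$,
$$Z_U(q)=Z_{U\setminus K}(q)-\sum_{v\in K}q_v\,Z_{U\setminus\Gamma(v)}(q). \tag{5}$$
Since $K\subseteq\Gamma(v)$ for $v\in K$, none of the polynomials on the right depends on the coordinates in $K$.

**Lemma 1** *Let $V$ be finite, $q$ strictly admissible, and $K$ a clique. Put $\kappa_v=Z_{V\setminus\Gamma(v)}(q)$. Suppose $q'\ge0$ agrees with $q$ outside $K$ and $\sum_{v\in K}\kappa_vq'_v\le\sum_{v\in K}\kappa_vq_v$. Then $q'$ is strictly admissible.*

*Proof.* By (5), $Z_V\ge Z_V(q)>0$ on the segment from $q$ to $q'$. Suppose some polynomial $Z_U$ vanishes on the segment, and let $\bar q$ be the first point at which any of them does. By continuity, $\bar q$ is admissible. Applying (5) to single vertices shows that $Z_U(\bar q)$ cannot increase when a vertex is added to $U$. Thus $Z_U(\bar q)\ge Z_V(\bar q)>0$ for all $U$, a contradiction. ∎

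First assume that $V$ is finite and $p$ is strictly admissible.

**Part (a).** We show by induction that $P(t)$ is strictly admissible, starting from $P(0)=p$. Let $\kappa_v=Z_{V\setminus\Gamma(v)}(P(t-1))>0$. The rule is equivalent to drawing a pair $(v,\rho)$, with $v\in K_t$, in proportion to $\kappa_vP_v(t-1,\rho)$ and then following $\rho$.

Under this distribution, $r_t(\rho)$ has mean zero and lies in an interval of length one. Hoeffding's lemma gives $\mathrm E\,e^{\beta r_t(\rho)-\beta^2/8}\le1$, that is,
$$\sum_{v\in K_t}\kappa_vP_v(t)\le\sum_{v\in K_t}\kappa_vP_v(t-1). \tag{6}$$
Lemma 1 completes the induction. In particular, $1-P_v(k)=Z_{\{v\}}(P(k))>0$.

View $z$ as a product distribution on deterministic policies. Jensen's inequality gives
$$\beta R_v(k,z)-\frac{\beta^2n_v(k)}8-\mathrm{KL}(z)\le\log\frac{P_v(k)}{p_v}, \tag{7}$$
and (1) follows. When $M=1$, equality holds in (7) for $z\propto P_v(k,\cdot)$.

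**Part (b).** Put $\eta_{v,t}=\beta_vw_{v,t}$ and replace (2) by
$$P_v(t,\rho)=\frac{p_v}{N^M}\prod_{s\le t}\frac{e^{\eta_{v,s}r_s(\rho)}}{\cosh\eta_{v,s}} .$$
Draw $(v,\rho)$ in proportion to $\kappa_vP_v(t-1,\rho)\tanh\eta_{v,t}$. By convexity, $e^{\eta r}/\cosh\eta\le1+r\tanh\eta$ for $|r|\le1$. The terms linear in $r_t(\rho)$ sum to zero, so (6) holds again and $P_v(k)<1$. Jensen's inequality and $\log\cosh\eta\le\eta^2/2$ yield (4).

**The general case.** Let $p$ be admissible and $0<\theta<1$. Keeping each vertex of $U$ independently with probability $\theta$ shows that
$$Z_U(\theta p)=\sum_{U'\subseteq U}\theta^{|U'|}(1-\theta)^{|U\setminus U'|}Z_{U'}(p)\ge(1-\theta)^{|U|}>0 .$$
So for each finite $U$ and each $\theta<1$, some rule satisfies the required bounds on $U$ with priors $\theta p$.

The set of all rules is a product of simplices, hence compact. Each required inequality defines a closed subset. The sets of rules just obtained have the finite intersection property, and any rule in their intersection proves the theorem. ∎

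## Appendix B. Proof of Theorem 2

We present only one class. If $M>1$, we compare with policies that are uniform on the other classes, which adds nothing to $\mathrm{KL}(z)$. So assume $M=1$.

Fix a rule and let $P_v(a)$ denote the current weights (2), which are defined for any rule. By the equality case of (7), part (a) follows if we can reach $\sum_aP_v(a)>1$ for some $v$.

### B.1. Moves

A *move* is specified by an active set, a pattern $\chi:\mathcal A\to\{\pm1\}$, and an integer $b\ge1$. The environment draws independent uniform signs $\zeta_t$ and presents the costs
$$J_t(a)=\frac{1-\zeta_t\chi(a)}2$$
until the sum of the signs reaches $\pm b$. Write this sum as $\xi b$. Then $\xi$ is a uniform sign, and the duration $T$ has mean $b^2$.

Put $\gamma=b\beta$ and $\tau=\tanh(\gamma/2)$. The move multiplies $P_v(a)$, for every active $v$, by $(1+\tau\xi\chi(a))F$, where
$$\log F=\log\cosh\frac\gamma2-\frac\beta2\sum_t\zeta_t\langle\pi_t,\chi\rangle-\frac{\beta^2T}8 .$$
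The factor $F$ is the same for all actions and all active windows. Optional stopping and $\log\cosh x\ge x^2/2-x^4/12$ give $\mathrm E\log F\ge-\gamma^4/192$.

Let $S>0$ be any nonnegative linear combination of active weights. Let $\bar\chi$ be the mean of $\chi$ under the normalized summands of $S$. The value $S'$ after the move satisfies, conditionally on the past,
$$\mathrm E\log\frac{S'}S\ge\frac12\log(1-\tau^2\bar\chi^2)-\frac{\gamma^4}{192}. \tag{8}$$

We proceed in stages. After each stage, we fix a finite realization on which the quantity of interest is at least its expectation. The result is one deterministic sequence.

### B.2. Separating the windows

Choose a finite $U_0$ with $Z_{U_0}(p)<0$ and put $h=|U_0|$. Choose $\epsilon>0$ such that $Z_{U_0}(e^{-h\epsilon}p)<0$.

Let $m$ be a large even integer, depending only on $h$ and $\epsilon$. For $\beta\le\beta_0:=1/m$, use $b=\lceil1/(m\beta)\rceil$. Then
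$$\frac1m\le\gamma\le\frac2m,\qquad \frac1{3m}\le\tau\le\frac1m .$$

Label the actions by elements of $\Omega=\{1,\dots,m\}^{2hm^3}$, and retain $\lfloor N/|\Omega|\rfloor$ actions with each label. The remaining actions receive arbitrary labels and are omitted from the sums of weights in B.2–B.4. They form a fraction at most $|\Omega|/N$ of all actions.

Each move will use one fresh coordinate of the label. The current weights depend only on coordinates already used. Under these weights, a fresh coordinate is therefore uniform and independent of the used ones.

For each $v\in U_0$, make $m^3$ moves with only $v$ active, taking $\chi$ to be the parity sign of a fresh coordinate. Here $\bar\chi=0$. By (8), we can fix a realization on which the logarithm of the total weight of $v$ falls by at most $1/(12m)$.

Let $X_v(a)$ be the average of $\xi\chi(a)$ over these moves. Under the normalized weights of $v$, each $X_u$ is an average of $m^3$ independent signs. Its mean is $\tau$ if $u=v$ and zero otherwise. The sets
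$$A_v=\{a:\ X_v(a)\ge\tau/2,\ \ X_u(a)<\tau/2\ \text{ for all }u\in U_0\setminus\{v\}\}$$
are disjoint. By Chebyshev's inequality, $A_v$ carries a fraction at least $1-4h/(m^3\tau^2)\ge1-36h/m$ of the weight of $v$.

From now on, keep these sets fixed and write $P_v^*=\sum_{a\in A_v}P_v(a)$. Taking $m$ and then $N_0$ large enough, we have reached
$$P_v^*\ge e^{-\epsilon}p_v,\qquad v\in U_0. \tag{9}$$

### B.3. Duels

**Lemma 2** *Let $m$ be sufficiently large in terms of $\epsilon$. Let $u,v\in U_0$ be adjacent, let $\kappa_u,\kappa_v>0$, and let $S_0$ be the current value of $S=\kappa_uP_u^*+\kappa_vP_v^*$. Using $m^3$ moves with active set $\{u,v\}$, the environment can reach*
$$\max\{\kappa_uP_u^*,\ \kappa_vP_v^*\}\ge e^{-\epsilon}S_0 .$$

*Proof.* Before each move, let $s=\kappa_uP_u^*/S$. A sign-valued function of a fresh coordinate can have as its mean any multiple of $2/m$ in $[-1,1]$. Since $A_u$ and $A_v$ are disjoint, we can choose $\chi$ so that its weighted means $\alpha_u$ on $A_u$ and $\alpha_v$ on $A_v$ satisfy
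$$|\alpha_u-(1-s)|\le\frac1m,\qquad|\alpha_v+s|\le\frac1m .$$
Set $\chi=1$ elsewhere. Then $\bar\chi=s\alpha_u+(1-s)\alpha_v$ has absolute value at most $1/m$. Summing (8) over the moves gives
$$\mathrm E\log S_{\rm end}\ge\log S_0-\frac2m .$$

One move multiplies $g=\sqrt{s(1-s)}$ by
$$\frac{\sqrt{(1+\tau\xi\alpha_u)(1+\tau\xi\alpha_v)}}{1+\tau\xi\bar\chi}.$$
By Taylor's theorem, this factor has expectation $1-\tau^2(\alpha_u-\alpha_v)^2/8+O(m^{-3})$, with an absolute implied constant. Since $\alpha_u-\alpha_v\ge1-2/m$, the expectation is at most $1-\tau^2/9$ for large $m$. Hence $\mathrm E\,g_{\rm end}\le e^{-m/81}$.

Finally, $\log\max\{s,1-s\}\ge-2\min\{s,1-s\}\ge-2g$. At the end of the duel, therefore,
$$\mathrm E\log\max\{\kappa_uP_u^*,\kappa_vP_v^*\}\ge\log S_0-\frac2m-2e^{-m/81}\ge\log S_0-\epsilon .$$
Fix a realization that attains this bound. ∎

### B.4. Proof of part (a)

We maintain a set $U\subseteq U_0$ and a positive vector $q$ such that
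$$Z_U(q)<0,\qquad P_v^*\ge e^{(|U|-1)\epsilon}q_v\quad\text{for all }v\in U. \tag{10}$$
By (9), this holds initially with $U=U_0$ and $q=e^{-h\epsilon}p$.

Replace $U$ by an inclusion-minimal subset with $Z_U(q)<0$. This preserves (10). If $U=\{v\}$, then $P_v^*\ge q_v>1$ and we are done.

Otherwise, minimality gives $q_v\le1$ for all $v\in U$. The set $U$ must contain an edge $uv$, because an independent set would have $Z_U(q)=\prod_{x\in U}(1-q_x)\ge0$. Put
$$\kappa_u=Z_{U\setminus\Gamma(u)}(q),\qquad \kappa_v=Z_{U\setminus\Gamma(v)}(q).$$
By (5) and minimality, $q_u\kappa_u=Z_{U\setminus\{u\}}(q)-Z_U(q)>0$. So $\kappa_u>0$, and likewise $\kappa_v>0$.

Apply Lemma 2, and suppose without loss of generality that $u$ attains the maximum. Set
$$U'=U\setminus\{v\},\qquad q'_u=\frac{\kappa_uq_u+\kappa_vq_v}{\kappa_u},$$
leaving the other coordinates unchanged. By (5),
$$Z_{U'}(q')=Z_{U\setminus\{u,v\}}(q)-\kappa_uq'_u=Z_U(q)<0 .$$
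Lemma 2 gives $P_u^*\ge e^{(|U|-2)\epsilon}q'_u$, and the other windows of $U'$ were inactive. Thus (10) holds for $(U',q')$.

The process ends after at most $h-1$ duels, so the supply of fresh coordinates suffices. ∎

### B.5. Proof of part (b)

Apply the preceding construction to $p/4$. With weights defined from $p$, it yields a window $v$ whose total weight $S=\sum_{a\in\mathcal A}P_v(a)$ exceeds 4. It remains to make a single weight $P_v(a)$ exceed 1, since this is exactly a violation of the bound with $\log N$.

Let $\mu=P_v(\cdot)/S$, and let $\mu_*$ be its largest entry, attained at $a_*$. If $\mu_*>1/2$ already, we are done. While $\mu_*\le1/2$, take a maximal set $B\ni a_*$ with $\mu(B)\le1/2$. Make a move with $b=1$, only $v$ active, and $\chi=1$ exactly on $B$. Maximality gives $-2\mu_*\le\bar\chi\le0$.

The move multiplies $\mu(a_*)$ by
$$\frac{1+\tau\xi}{1+\tau\xi\bar\chi}=\frac{1-\tau^2\bar\chi+\tau\xi(1-\bar\chi)}{1-\tau^2\bar\chi^2},$$
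whose second moment is at least $1+\tau^2$. Thus each move increases $\mu_*^2$ in expectation by at least $\tau^2\mu_*^2$. Up to and including the stopping time, $\mu_*\le e^\beta/2$. Consequently
$$\mathrm E\sum_{\rm moves}\tau^2\mu_*^2\le e^{2\beta}/4 .$$
Since $\mu_*\ge1/N$, the expected number of moves is finite.

Let $\beta\to0$ with $N$ fixed. By (8), each move lowers $\log S$ in expectation by at most $(2+o(1))\tau^2\mu_*^2$. Some realization therefore ends with $S\ge4e^{-1/2-o(1)}>2$ and $\mu_*>1/2$. On that realization the largest weight exceeds 1. ∎

## Appendix C. Proof of Theorem 3

### C.1. The upper bound

We use the usual sufficient condition from the local lemma: $p$ is admissible if there are $x_v\in[0,1)$ with
$$p_v\le x_v\prod_{u\sim v}(1-x_u). \tag{11}$$
To verify it, we show by induction on $|U|$ that $Z_U\ge(1-x_v)Z_{U\setminus\{v\}}>0$ for $v\in U$. The induction hypothesis gives $Z_{U\setminus\{v\}}\ge Z_{U\setminus\Gamma(v)}\prod_{u\sim v}(1-x_u)$, and (5) with $K=\{v\}$ completes the step.

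Let $m=\lceil L\rceil$ and sort the positive weights as $w^*_1\ge w^*_2\ge\cdots$, padding with zeros if there are finitely many. Let $B_0$ contain the lags of rank at most $m$. For $i\ge1$, let $B_i$ contain those with rank in $(m2^{i-1},m2^i]$. Write $w^{(i)}$ for the restriction of $w$ to $B_i$.

Create a window $(k,i)$ with weights $w^{(i)}_{k-t}$ for every time $k$ and every nonempty $B_i$. Join two windows when their supports meet. Window $(k,i)$ then has at most $|B_i||B_j|\le m^22^{i+j}$ neighbors of level $j$.

Take $x_{(k,i)}=1/(4^{i+1}m^2)$. Since $1-x\ge e^{-2x}$ for $0\le x\le1/2$,
$$\prod_{u\sim(k,i)}(1-x_u)\ge\exp\Big(-2\sum_{j\ge0}\frac{m^22^{i+j}}{4^{j+1}m^2}\Big)=e^{-2^i}.$$
So $p_{(k,i)}=e^{-2^i}/(4^{i+1}m^2)$ satisfies (11), and $\log(1/p_{(k,i)})\le2^i\log(11m^2)$.

Apply Theorem 1(b), optimizing $\beta_v$ for each level. The regret on $(k,i)$ is at most
$$2^{i/2}\,\|w^{(i)}\|_2\sqrt{2\big(d+\log(11m^2)\big)} .$$
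For $i\ge1$ we have $\|w^{(i)}\|_2\le\sqrt{m2^{i-1}}\,w^*_{m2^{i-1}}$. Monotonicity of $w^*$ gives $\sum_{i\ge0}m2^iw^*_{m2^i}\le2\|w\|_1$. Hence
$$\sum_{i\ge0}2^{i/2}\|w^{(i)}\|_2\le\|w\|_2+\frac{2\sqrt2\,\|w\|_1}{\sqrt m}\le(1+2\sqrt2)\|w\|_2 .$$
Sum over the levels and divide by $\|w\|_1$. The bound follows because $\sqrt2(1+2\sqrt2)<6$.

### C.2. Lower bounds at a single time

These arguments are standard. For independent uniform signs, the fourth-moment inequality gives $\mathrm E|\sum_jw_j\zeta_j|\ge\|w\|_2/\sqrt3$.

Give action 1 the cost $(1-\zeta_t)/2$ and all other actions the cost $(1+\zeta_t)/2$. Every rule has expected cost $1/2$ per round. Letting $k\to\infty$ proves the lower bound in (a).

Now let $w$ have $n$ unit weights, and fix a time $k$ beyond its largest lag. Map $\mathcal A$ onto $\{\pm1\}^{\lfloor\log_2N\rfloor}$, and let $\sigma_i(a)$ be the $i$th coordinate. Put $g=\min\{n,M\lfloor\log_2N\rfloor\}$. Divide the $n$ rounds of the window among $g$ distinct pairs $(c,i)$, giving each at least $n/(2g)$ rounds.

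In a round assigned to $(c,i)$, present class $c$ and the costs $(1-\zeta_t\sigma_i(a))/2$. A policy can choose a sign separately for each pair, so the expected regret against the best policy is at least $\frac g2\sqrt{n/(6g)}$. Since $g\ge\min\{n,d/2\}$,
$$\mathcal R(w)\ge\tfrac17\min\{1,\sqrt{d/n}\}. \tag{12}$$

### C.3. The logarithmic term

Let $\mathcal L$ be the Sidon set of lags, $H=\max\mathcal L$, and $S_k=\{t\ge1:k-t\in\mathcal L\}$. Two distinct windows share at most one round. Suppose a rule guarantees unnormalized regret at most $R$ on every $S_k$.

Let $\zeta_t$ be independent uniform signs and put $\theta=\sqrt{(\log n)/n}$. Define
$$\Lambda_{k,t}=\prod_{s\in S_k,\ s<t}(1+\theta\zeta_s),\qquad Q_t=\sum_{k:\,t\in S_k}\Lambda_{k,t},\qquad b_t=\frac{\theta Q_t}{Q_t+n}.$$
Set $x_t=(\zeta_t-b_t)/2\in[-1,1]$ for $t\le T$, and $x_t=0$ afterwards. Present a single class. Give action 1 the cost $(1-x_t)/2$ and all other actions the cost $(1+x_t)/2$.

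With $u_t=\pi_t(1)$, the guarantees against actions 1 and 2 read
$$\sum_{t\in S_k}(1-u_t)x_t\le R,\qquad-\sum_{t\in S_k}u_tx_t\le R .$$
Multiply the first by $\Lambda_{k,k+1}$, which is nonnegative with mean one. Add the second, take expectations, and sum over $k\le T+H$. Each $\Lambda_{k,\cdot}$ is a martingale, and each round lies in exactly $n$ windows. Therefore
$$2R(T+H)\ge\frac12\sum_{t\le T}\mathrm E\big[(1-u_t)(\theta-b_t)Q_t+u_t\,nb_t\big]=\frac n2\sum_{t\le T}\mathrm E\,b_t .$$
The equality holds because $(\theta-b_t)Q_t=nb_t$, which eliminates the agent's choice.

The windows through $t$ share no other round, so the summands of $Q_t$ are independent. Thus $\mathrm EQ_t=n$ and $\mathrm EQ_t^2\le n^2+n(1+\theta^2)^n\le2n^2$. By the Cauchy–Schwarz inequality,
$$\mathrm E\frac{Q_t}{Q_t+n}\ge\frac{(\mathrm EQ_t)^2}{\mathrm E[Q_t(Q_t+n)]}\ge\frac13 .$$
Letting $T\to\infty$ gives $R\ge n\theta/12$, so $\mathcal R(w)\ge\frac1{12}\sqrt{(\log n)/n}$. Together with (12) and $12\sqrt2<17$, this proves (b). ∎
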